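# A short proof of Zaslavski's theorem on inexact iterations for inverse strongly-monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of A. J. Zaslavski (2026) on the almost cyclic iterative method in a Hilbert space. The method treats finitely many variational inequalities, whose operators are inverse strongly monotone on a set containing the iterates, together with finitely many strongly quasi-nonexpansive mappings. If a common solution exists and the computational errors are at most a small multiple of $\epsilon^2$, then an $\epsilon$-approximate common solution appears within $O(\epsilon^{-2})$ iterations. The proof rests on one estimate, obtained from the triangle inequality, which needs no bound on the iterates. It also covers Zaslavski's extension to solution sets that only pass sufficiently close to a common point. We correct some misprinted hypotheses, improve the constants in these two theorems and remove two boundedness assumptions.

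**Keywords.** Computational error, Hilbert space, inverse strongly-monotone mapping, variational inequality.

## 1. Introduction

Takahashi and Toyoda [9] proved the weak convergence of a projection method that solves a fixed point problem together with a variational inequality for an inverse strongly-monotone operator. Zaslavski studied what finitely many iterations achieve, first for exact iterates [12] and then for one variational inequality with computational errors [13]. In [14] he treated finite families of problems of both kinds. The main result there, Theorem 6.1, bounds the number of iterations needed to reach an approximate common solution when the errors are small but not summable. Theorem 7.1 extends it to solution sets that all meet one small ball. Related results for fixed point problems are collected in [11]. For a different approach to nonsummable errors, in which the problem is first regularized, see [4].

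The proof in [14] estimates the change of the squared distance to a solution at each step. An error of size $\delta$ contributes about $\delta$ times the current distance, so the decrease estimate needs a bound on the iterates. That bound is in turn derived from the decrease. This leads to an induction inside each block of steps, nested in an induction over the blocks. The two kinds of operators are handled separately, with estimates imported from [12], and the argument is carried out a second time for Theorem 7.1. The usual analysis of inexact averaged iterations likewise has a bound on the iterates in its error term [5, Lemma 6].

We work instead with the quantity
$$\Big(\|x_n-u_*\|^2+c\sum_{i<n}\|x_{i+1}-x_i\|^2\Big)^{1/2},$$
where $u_*$ is a solution and $c>0$ is a constant. It is a norm in a product space. An exact step does not increase it, and an error of size $\delta$ adds at most $2\delta$, wherever the iterates are. The iteration count and the boundedness of the iterates then both follow from the identity $(1+t)^2-4t=(1-t)^2$. We also test the variational inequality at the projected point rather than at the iterate, which makes all bounds on the operators unnecessary. The whole proof consists of Section 3 and the proof of Theorem 5.1. Its only outside ingredient is the characterization of the metric projection.

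Several of the ideas are known. Lemma 3.1(i) is the usual averagedness estimate for a forward–backward step [3, 7]. Lemma 3.1(ii) uses the standard residual of such a step; compare [6, 10]. Without the sum of squared steps, Lemma 3.2 is a quasi-Fejér inequality [2]. Bounds by the square of the initial distance plus the accumulated errors were obtained by Schmidt, Le Roux and Bach [8, Proposition 1] for the proximal-gradient method. The statements, and the idea of stopping at the first block of short steps, are Zaslavski's. The contribution here is the shorter argument.

Some hypotheses of [14, Theorems 6.1 and 7.1] are misprinted, and the theorems are false if read literally. Section 6 gives the corrections, which are dictated by the proofs in [14], and checks that Theorem 5.1 contains both corrected theorems.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $U\subset H$ is nonempty, closed and convex. We write $B(z,r)$ for the closed ball with center $z$ and radius $r\ge0$, and $d(x,D)$ for the distance from $x$ to a set $D$. The metric projection $P_K$ onto a nonempty closed convex set $K$ satisfies (see [1])
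$$\langle z-P_K(z),\,\xi-P_K(z)\rangle\le0,\qquad z\in H,\ \xi\in K. \tag{2.1}$$

Fix $\alpha>0$, $\bar c\in(0,1)$ and $0<a\le b<2\alpha$, and put
$$c=\min\{\bar c,\ 1-b/(2\alpha)\}\in(0,1).$$

The data are two finite families $\mathcal L_1$ and $\mathcal L_2$, not both empty. The members of $\mathcal L_1$ are pairs $(F,K)$, where $K\subset U$ is nonempty, closed and convex and $F:U\to H$ satisfies
$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|F(x)-F(y)\|^2,\qquad x,y\in U. \tag{2.2}$$
The members of $\mathcal L_2$ are mappings $T:U\to U$ such that
$$\|T(x)-u\|^2+\bar c\|T(x)-x\|^2\le\|x-u\|^2,\qquad x\in U,\ u\in\mathrm{Fix}(T), \tag{2.3}$$
where $\mathrm{Fix}(T)$ is the set of fixed points of $T$. As in [14], define
$$
\begin{aligned}
S(F,K)&=\{z\in K:\ \langle F(z),\xi-z\rangle\ge0\ \text{ for all }\xi\in K\},\\
S_\epsilon(F,K)&=\{z\in U:\ B(z,\epsilon)\cap K\ne\emptyset,\ \langle F(z),\xi-z\rangle\ge-\epsilon\|\xi-z\|-\epsilon\ \text{ for all }\xi\in K\},\\
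\mathrm{Fix}_\epsilon(T)&=\{z\in U:\ \|T(z)-z\|\le\epsilon\}.
\end{aligned}
$$
Let $S$ be the intersection of all the sets $S(F,K)$ and $\mathrm{Fix}(T)$. For $u_*\in H$ and $\delta_*\ge0$ we shall use the condition
$$B(u_*,\delta_*)\ \text{ meets each of the sets }\ S(F,K),\ (F,K)\in\mathcal L_1,\ \text{ and }\ \mathrm{Fix}(T),\ T\in\mathcal L_2. \tag{2.4}$$
For $\delta_*=0$ it says that $u_*\in S$. We call $x$ an *$\epsilon$-approximate common solution* if
$$d(x,S_\epsilon(F,K))\le\epsilon\ \text{ for all }(F,K)\in\mathcal L_1,\qquad d(x,\mathrm{Fix}_\epsilon(T))\le\epsilon\ \text{ for all }T\in\mathcal L_2.$$

Put $P_{F,K,\lambda}(x)=P_K(x-\lambda F(x))$ and fix a natural number $l$. The class $\mathcal R$ consists of the sequences of mappings $A(0),A(1),\dots$ with the following properties.

- Each $A(i)$ belongs to $\mathcal L_2$ or equals $P_{F,K,\lambda}$ for some $(F,K)\in\mathcal L_1$ and $\lambda\in[a,b]$.
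- Any $l$ consecutive terms include every $T\in\mathcal L_2$ and, for every $(F,K)\in\mathcal L_1$, some $P_{F,K,\lambda}$ with $\lambda\in[a,b]$.

From now on $A\in\mathcal R$ and $\{x_i\}_{i=0}^\infty\subset U$. The *error* of step $i$ is
$$\Delta_i=\|x_{i+1}-A(i)(x_i)\|.$$
Given $\epsilon_0>0$, step $i$ is called *short* if $\|x_{i+1}-x_i\|\le\epsilon_0$ and *long* otherwise.

## 3. Auxiliary Results

The first lemma describes one projected step.

**Lemma 3.1.** *Let $(F,K)\in\mathcal L_1$, $\lambda\in[a,b]$, $x\in U$ and $y=P_{F,K,\lambda}(x)$. Then*

(i) $\|y-u\|^2+c\|y-x\|^2\le\|x-u\|^2$ *for all $u\in S(F,K)$;*

(ii) $\langle F(y),\xi-y\rangle\ge-a^{-1}\|x-y\|\,\|\xi-y\|$ *for all $\xi\in K$.*

*Proof.* By (2.1),
$$\lambda\langle F(x),\xi-y\rangle\ge\langle x-y,\xi-y\rangle,\qquad\xi\in K. \tag{3.1}$$

(i) Put $w=F(x)-F(u)$. Using (3.1) with $\xi=u$ and $\langle F(u),y-u\rangle\ge0$, and then (2.2), we get
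$$\langle x-y,y-u\rangle\ge\lambda\langle w,y-u\rangle\ge\lambda\big(\alpha\|w\|^2-\|w\|\,\|x-y\|\big)\ge-\frac{\lambda}{4\alpha}\|x-y\|^2.$$
Hence
$$\|x-u\|^2-\|y-u\|^2=\|x-y\|^2+2\langle x-y,y-u\rangle\ge c\|x-y\|^2.$$

(ii) Put $v=x-y-\lambda(F(x)-F(y))$. Then (3.1) reads $\lambda\langle F(y),\xi-y\rangle\ge\langle v,\xi-y\rangle$. It remains to note that $\lambda\ge a$ and that, by (2.2),
$$\|v\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|F(x)-F(y)\|^2\le\|x-y\|^2.\qquad\square$$

The next lemma is the main estimate.

**Lemma 3.2.** *If (2.4) holds, then for all integers $0\le m\le n$,*
$$\Big(\|x_n-u_*\|^2+c\sum_{i=m}^{n-1}\|x_{i+1}-x_i\|^2\Big)^{1/2}\le\|x_m-u_*\|+2\sum_{i=m}^{n-1}(\Delta_i+\delta_*).$$

*Proof.* Fix $m$ and denote the left-hand side by $E_n$. Since $E_m=\|x_m-u_*\|$, it suffices to show that $E_{n+1}\le E_n+2(\Delta_n+\delta_*)$.

Put $y=A(n)(x_n)$. By (2.4), and by (2.3) or Lemma 3.1(i), there is $u\in B(u_*,\delta_*)$ with
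$$\|y-u\|^2+c\|y-x_n\|^2\le\|x_n-u\|^2. \tag{3.2}$$
Let $s=\big(c\sum_{i=m}^{n-1}\|x_{i+1}-x_i\|^2\big)^{1/2}$. In the Hilbert space $H\times H\times\mathbb R$,
$$
\begin{aligned}
E_{n+1}&=\big\|\big(x_{n+1}-u_*,\ \sqrt c\,(x_{n+1}-x_n),\ s\big)\big\|\\
&\le\big\|\big(y-u,\ \sqrt c\,(y-x_n),\ s\big)\big\|+2\Delta_n+\delta_*\\
&\le\|(x_n-u,\ 0,\ s)\|+2\Delta_n+\delta_*\\
&\le E_n+2\Delta_n+2\delta_*.
\end{aligned}
$$
The middle inequality is (3.2), and the other two are the triangle inequality. $\square$

The last lemma turns $l$ consecutive short steps into approximate solutions.

**Lemma 3.3.** *Let $\delta\ge0$, $l\epsilon_0+\delta\le\epsilon$ and $\epsilon_0+\delta\le a\epsilon$. Suppose that the steps $p,\dots,p+l-1$ are short and have errors at most $\delta$. Then $x_p,\dots,x_{p+l}$ lie within $\epsilon$ of one another and are $\epsilon$-approximate common solutions.*

*Proof.* These points lie within $l\epsilon_0\le\epsilon$ of one another. For $p\le k<p+l$, the point $y_k=A(k)(x_k)$ is within $\delta$ of $x_{k+1}$. So it is within $\epsilon$ of all of them, and $\|y_k-x_k\|\le\epsilon_0+\delta\le\min\{\epsilon,a\epsilon\}$.

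Given $T\in\mathcal L_2$, choose such a $k$ with $A(k)=T$. Then $x_k\in\mathrm{Fix}_\epsilon(T)$. Given $(F,K)\in\mathcal L_1$, choose such a $k$ with $A(k)=P_{F,K,\lambda}$. Then $y_k\in K$, and $y_k\in S_\epsilon(F,K)$ by Lemma 3.1(ii). $\square$

## 4. Exact Iterates and Iterates with Summable Errors

When the errors are summable, Lemma 3.2 bounds the total number of long steps. Exact iterates are the case $\Delta=0$ below. This section is not needed for the main theorem.

**Theorem 4.1.** *Let $M_0,\epsilon_0>0$, $S\cap B(0,M_0)\ne\emptyset$, $\|x_0\|\le M_0$ and $\Delta=\sum_{i=0}^\infty\Delta_i<\infty$. Then $\|x_i\|\le3M_0+\Delta$ for all $i$. Moreover, the steps $p,\dots,p+l-1$ are all short, except for at most*
$$l\,(2M_0+2\Delta)^2c^{-1}\epsilon_0^{-2}$$
*values of $p\ge0$.*

*Proof.* Take $u_*\in S\cap B(0,M_0)$ and $\delta_*=0$. By (3.2), $\|x_{i+1}-u_*\|\le\|x_i-u_*\|+\Delta_i$, which gives the first assertion. By Lemma 3.2 there are at most $(2M_0+2\Delta)^2c^{-1}\epsilon_0^{-2}$ long steps. Each of them excludes at most $l$ values of $p$. $\square$

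## 5. Inexact Iterates with Nonsummable Errors

We now prove the main theorem. By *block $q$*, where $q=0,1,\dots$, we mean the steps $ql,\dots,(q+1)l-1$. A block is *short* if all its steps are short.

**Theorem 5.1.** *Let $\epsilon\in(0,1]$ and $M_0\ge1$. Let $\epsilon_0>0$, $\delta,\delta_*\ge0$ and a natural number $N$ satisfy*
$$\epsilon_0\le\frac\epsilon2\min\Big\{\frac1l,\ a\Big\},\qquad N\ge\frac{16M_0^2}{c\,\epsilon_0^2},\qquad\delta+\delta_*\le\frac{M_0}{Nl}. \tag{5.1}$$
*Suppose that (2.4) holds for some $u_*\in B(0,M_0)$, that $\|x_0\|\le M_0$, and that $\Delta_i\le\delta$ for all $i\ge0$. Then there is an integer $q\in[0,N-1]$ such that block $q$ is short and*
$$\|x_i\|\le3M_0+1,\qquad i=0,\dots,(q+1)l.$$
*Moreover, for every short block $q$, the points $x_{ql},\dots,x_{(q+1)l}$ lie within $\epsilon$ of one another and are $\epsilon$-approximate common solutions.*

For fixed $M_0$, $l$, $a$ and $c$, condition (5.1) allows $N$ of order $\epsilon^{-2}$ and $\delta,\delta_*$ of order $\epsilon^2$.

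*Proof.* Put $R=2M_0$. By the hypotheses,
$$\|x_0-u_*\|\le R,\qquad c\,\epsilon_0^2\ge4R^2/N,\qquad2l(\delta+\delta_*)\le R/N\le1.$$
Suppose that $p\ge1$ and that each of the blocks $0,\dots,p-1$ contains a long step. Then $\sum_{i<pl}\|x_{i+1}-x_i\|^2>p\epsilon_0^2$, and Lemma 3.2 with $m=0$ and $n=pl$ gives
$$\|x_{pl}-u_*\|^2<R^2\Big(1+\frac pN\Big)^2-4R^2\frac pN=R^2\Big(1-\frac pN\Big)^2. \tag{5.2}$$
This is impossible for $p=N$. Hence there is a first short block $q$, and $q\le N-1$.

By (5.2), $\|x_{pl}-u_*\|\le R$ for $1\le p\le q$, and this also holds for $p=0$. For $0\le p\le q$ and $pl\le i\le(p+1)l$, Lemma 3.2 with $m=pl$ and $n=i$ now gives $\|x_i-u_*\|\le R+1$. Thus $\|x_i\|\le3M_0+1$.

Finally, (5.1) gives $\delta\le M_0/N\le\epsilon_0$. Therefore $l\epsilon_0+\delta\le2l\epsilon_0\le\epsilon$ and $\epsilon_0+\delta\le2\epsilon_0\le a\epsilon$, and the last assertion follows from Lemma 3.3. $\square$

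## 6. Comparison with the Original Statements

In [14] it is assumed that $\alpha<1$, and the constants are expressed through
$$\kappa=\min\{\bar c,\ b^{-2}a(2\alpha-b)\}.$$
If $b\le\alpha$, then $1-b/(2\alpha)\ge1/2$. If $b>\alpha$, then $b^{-2}a(2\alpha-b)\le(2\alpha-b)/\alpha$. Hence
$$1-\frac b{2\alpha}\ge\frac12\min\{1,\ b^{-2}a(2\alpha-b)\},\qquad\text{and so}\qquad c\ge\frac\kappa2. \tag{6.1}$$

**Corollary 6.1.** *Let $\alpha<1$. Theorem 5.1 remains true, with an integer $n_0$ in place of $N$, if (5.1) is replaced by*
$$\epsilon_0\le\frac{a\epsilon}{4l},\qquad n_0\ge\frac{32M_0^2}{\kappa\,\epsilon_0^2},\qquad\delta+\delta_*\le\frac{\kappa\,\epsilon_0^2}{33\,lM_0}. \tag{6.2}$$

*Proof.* Since $a<2$, the first condition of (5.1) holds. Put $N=\lceil32M_0^2\kappa^{-1}\epsilon_0^{-2}\rceil$, so that $N\le n_0$. The second condition follows from (6.1), and the third from $N\le33M_0^2\kappa^{-1}\epsilon_0^{-2}$. $\square$

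The printed hypotheses of [14, Theorems 6.1 and 7.1] need three corrections. In each case we adopt the condition that the proof in [14] uses, and show by an example that the printed one is insufficient. In the examples $H=U=\mathbb R$, $l=M_0=1$, and there is a single problem, of which $0$ is a solution.

1. **The domain of (2.2).** In [14] this inequality is stated on $K$ but applied on $U$. Assuming it only on $K$ is not enough. Take $K=[0,\infty)$, with $F=0$ on $K$ and $F=-6/a$ elsewhere. An exact step from $x_0=-1$ gives $x_1\ge5>3M_0+1$.

2. **The bound on the errors.** Conditions [14, (6.4), (7.2)] are printed with the factors $\epsilon^{-2}$ and $\epsilon_0^{-2}$, and so they allow $\delta>\epsilon_0$. If $T$ is the identity, the sequence $x_i=i\delta$ then has no short step. In [14, (7.2)], where $\delta_0$ stands for $\delta_*$, the factor should be $\epsilon_0^2$. That condition then implies
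$$\delta,\ \delta_*<\frac{\kappa\,\epsilon_0^2}{384\,l(M_0+1)}.$$
In place of [14, (6.4)], the last step in the proof of [14, Lemma 6.2] requires
$$\delta\le\frac{\kappa\,\epsilon_0^2}{32\,l(24M_0+9)}.$$

3. **The number of blocks.** Condition [14, (6.5)] lacks the factor $\epsilon_0^{-2}$. The proof there uses $n_0>64M_0^2\kappa^{-1}\epsilon_0^{-2}$, as printed in [14, (7.3)]. No bound independent of $\epsilon_0$ is possible. The mapping $T(x)=\operatorname{sign}(x)\max\{|x|-2\epsilon_0,0\}$ satisfies (2.3), and its first $\lfloor1/(2\epsilon_0)\rfloor$ exact steps from $x_0=1$ are long.

Each of [14, (6.3), (7.1)] implies $\epsilon_0\le a\epsilon/(4l)$. The corrected hypotheses therefore imply (6.2). Corollary 6.1 thus gives every conclusion of [14, Theorem 6.1] (take $\delta_*=0$) and of [14, Theorem 7.1], with fewer iterations and larger admissible errors. Two assumptions of those theorems were not used: the bound $\|F(u_*)\|\le M_0$, and the bound $\|x_{ql}\|\le3M_0+1$ in their last assertions.

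Finally, Theorem 4.1 and Lemma 3.3 with $\delta=\epsilon_0/2$ contain [14, Theorem 5.1]. This follows from (6.1) and the identity $(2M_0+2\Delta)^2=(2M_0+\Delta)^2+\Delta(4M_0+3\Delta)$. With $\Delta=\delta=0$ they also give the result on exact iterates, [14, Theorem 4.1], except that our count of exceptional indices has $c$ in place of $\kappa$. By (6.1), it is at most twice the count printed there.

## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York, 2011.

[2] P. L. Combettes. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 115–152. Elsevier, Amsterdam, 2001.

[3] P. L. Combettes and I. Yamada. Compositions and convex combinations of averaged nonexpansive operators. *Journal of Mathematical Analysis and Applications*, 425:55–70, 2015.

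[4] B. K. Le, B. S. Mordukhovich, and M. A. Théra. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536, 2026.

[5] J. Liang, J. Fadili, and G. Peyré. Convergence rates with inexact non-expansive operators. *Mathematical Programming*, 159:403–434, 2016. Numbering as in arXiv:1404.4837.

[6] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20:2755–2787, 2010.

[7] N. Ogura and I. Yamada. Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. *Numerical Functional Analysis and Optimization*, 23:113–137, 2002.

[8] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems 24*, 2011. arXiv:1109.2415.

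[9] W. Takahashi and M. Toyoda. Weak convergence theorems for nonexpansive mappings and monotone mappings. *Journal of Optimization Theory and Applications*, 118:417–428, 2003.

[10] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431–446, 2000.

[11] A. J. Zaslavski. *Approximate Solutions of Common Fixed-Point Problems*. Springer Optimization and Its Applications 112. Springer, Cham, 2016.

[12] A. J. Zaslavski. Approximate common solutions for a family of inverse strongly-monotone mappings. *Axioms*, 14(12):Article ID 893, 2025.

[13] A. J. Zaslavski. Solving of a variational inequality problem under the presence of computational errors. *Mathematics*, 14(4):Article ID 664, 2026.

[14] A. J. Zaslavski. The iterative method for inverse strongly-monotone mappings. *Fixed Point Methods and Optimization*, 3(2):76–97, 2026.
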